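\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\vn}{\mathbf n}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Proof}{\noindent{\bf Proof.~~}}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{Neural Collapse under Imbalanced Data:\\ Regularized Bias and ReLU Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Neural collapse is a geometric pattern in the last layers of trained classifiers. For imbalanced data and squared loss, Liu described the global minimizers of the $L$-extended unconstrained feature model under two restrictions: the bias is not penalized, and the layers are linear. We remove the first restriction exactly. Without the second, we determine the optimal value up to a logarithmic factor.

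Our results hold for arbitrary class sizes. (1) For linear layers of any depth and width and any bias penalty, every second-order stationary point is collapsed, and its bias is constant on classes of equal size. (2) The global minimizers are given by explicit formulas in the minimizers of an explicit function of $m$ variables, where $m$ is the number of distinct class sizes. (3) The threshold for minority collapse does not depend on the bias penalty. (4) For wide ReLU layers and $K$ classes, the optimal value is within a factor $O(\log K)$ of that of a nuclear-norm problem, uniformly in the depth. For balanced data this gives the exact power of $K$ by which collapsed solutions are suboptimal. For large $K$ they are suboptimal already with two layers.
\end{abstract}

\section{Introduction}
Deep classifiers are usually trained well beyond zero training error. Papyan, Han and Donoho \cite{PHD} observed that in this phase the last layer approaches a simple configuration, which they called Neural Collapse (NC):
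\begin{itemize}
\item all samples of one class receive the same feature;
\item the centered class means are the vertices of a regular simplex;
\item the rows of the classifier point along these means;
\item prediction amounts to choosing the closest mean.
\end{itemize}
The regular simplex reflects a symmetry between the classes, which is lost when they have different sizes. The geometry then depends on the sizes, and small classes may become indistinguishable \cite{Fang}.

For the mean squared error (MSE) and $L$ linear layers acting on free features, this geometry is known in two extreme cases. Dang et al.\ \cite{Dang} treat the model without a bias, and Liu \cite[Theorem 4.3]{Liu} treats a bias whose penalty $\rho$ is zero. In both cases the bias is known in advance, so the task is to factorize a fixed matrix. For $0<\rho<\infty$ the bias depends on the weights, and the singular vectors of the matrix to be factorized depend on the bias. For $L\ge2$ the induced penalty is also nonconvex, so one cannot average over classes of equal size to show that they are treated alike. To our knowledge, the minimizers with $0<\rho<\infty$ have been described only for $L=1$ and balanced data \cite{Zhou}. Nonlinear layers are a second gap, listed as future work in \cite{Liu}.

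This paper addresses both gaps. (1) Theorem \ref{th:sosp} shows that, for every $\rho\ge0$, collapse occurs at all second-order stationary points, and that the singular values governing the geometry interlace the square roots of the class sizes. (2) Theorem \ref{th:global}, our main result, gives a necessary and sufficient description of the global minimizers. Liu's theorem is the case $\rho=0$. (3) Corollary \ref{cor:minority} translates this into the geometry of individual classes and gives the minority collapse threshold. (4) Theorem \ref{th:relu} and Corollary \ref{cor:balanced} treat ReLU layers. For balanced data, the ratio of the optimal loss to the best collapsed loss is $K^{-(L-1)/(L+1)}$ up to logarithms. The best earlier estimate we know is the one-sided bound $O(K^{-(L-3)/(2L+2)})$ of \cite{SLM}, which needs width $K$ where we need $2K+4$.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:setup} fixes the model. The theorems are stated in Section \ref{sec:theory}, and Section \ref{sec:conclusion} lists what remains open. Proofs are in the appendices.

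\section{Related Works}\label{sec:related}
Mixon et al.\ \cite{Mixon} introduced the Unconstrained Feature Model (UFM), in which the features are optimization variables. For balanced data and one layer, Zhu et al.\ \cite{Zhu} analyzed its minimizers and landscape under cross-entropy. Zhou et al.\ \cite{Zhou} did so under MSE, allowing a penalized bias.

For imbalanced data, Fang et al.\ \cite{Fang} discovered minority collapse. Thrampoulidis et al.\ \cite{Thr} and Hong and Ling \cite{HL} studied the one-layer max-margin and cross-entropy models. The works closest to ours are those of Dang et al.\ \cite{Dang} and Liu \cite{Liu}, from which we take the balancing of adjacent layers and the scalar problem in Lemma \ref{lem:scalar}. Massion et al.\ \cite{MMM} recently considered the one-layer MSE model with a penalized bias and general labels. They derive first-order conditions and variability collapse, and identify the bias when it is unpenalized or the labels are centered. Chen et al.\ \cite{CJW} classify the critical points of regularized deep factorization of a fixed matrix, which corresponds to freezing the bias. The new part of our linear results is the determination of the bias.

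With ReLU layers, S\'uken\'ik et al.\ \cite{SML} proved that deep collapse is optimal for two balanced classes. Tirer and Bruna \cite[Theorem 4.2]{TB} proved it for $L=2$, assuming that the ReLU preserves the nuclear norm at the minimizer. S\'uken\'ik et al.\ \cite{SLM} showed that it is not optimal for $L=3$, $K\ge10$ and for $L\ge4$, $K\ge6$. Garrod and Keating \cite{GK} obtained analogues for cross-entropy. Our construction uses the idea of \cite{SLM} of keeping the rank low until the last ReLU, but with rank $O(\log K)$ in place of $\Theta(\sqrt K)$. Bounding stable ranks by comparison with a cheap network is an idea of Timor et al.\ \cite{TVS}.

\section{Problem Setup}\label{sec:setup}
There are $K\ge2$ classes, of sizes $n_1\ge\dots\ge n_K\ge1$. Put $N=\sum_kn_k$, $\vn=(n_1,\dots,n_K)^\top$ and $D=\diag(\sqrt{n_1},\dots,\sqrt{n_K})$. The one-hot label matrix $Y\in\R^{K\times N}$ satisfies $YY^\top=D^2$. Let $N_1>\dots>N_m$ be the distinct class sizes. The $\ell_s$ classes of size $N_s$ form \emph{group} $s$, and $K_s=\ell_1+\dots+\ell_s$, with $K_0=0$.

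\begin{definition}[$L$-extended unconstrained feature model]
Let $H\in\R^{d_0\times N}$, $b\in\R^K$ and $W_l\in\R^{d_l\times d_{l-1}}$ for $1\le l\le L$, where $d_L=K$. For $\lambda_H,\lambda_1,\dots,\lambda_L>0$ and $\rho\ge0$, the objective is
\begin{equation}\label{eq:model}
\frac1{2N}\|Z+b\one_N^\top-Y\|_F^2+\frac\rho2\|b\|^2+\frac{\lambda_H}2\|H\|_F^2+\sum_{l=1}^L\frac{\lambda_l}2\|W_l\|_F^2 .
\end{equation}
We call it $f$ when $Z=WH$ with $W=W_L\cdots W_1$. We call it $f_\sigma$ when $Z=W_L\sigma(W_{L-1}\cdots\sigma(W_1H))$, where $\sigma(t)=\max(t,0)$ acts entrywise. The last two terms of \eqref{eq:model} are the \emph{weight cost}.
\end{definition}

We use the following notation, with $0^0=1$:
\begin{gather*}
\hat Y_b=(I_K-b\one_K^\top)D,\qquad d=\min(K,d_0,\dots,d_{L-1}),\qquad q=\tfrac2{L+1},\\
\mu=(\lambda_H\lambda_1\cdots\lambda_L)^{\frac1{L+1}},\qquad \eta=(N\mu)^{\frac{L+1}L},\qquad \tau=\eta L^2(L-1)^{-\frac{L-1}L},\\
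\psi_x(t)=\frac x{1+t^L}+L\eta t,\qquad \phi(x)=\min_{t\ge0}\psi_x(t).
\end{gather*}
Let $\xi(x)$ be the largest root $t\ge0$ of $xt^{L-1}=\eta(1+t^L)^2$, when there is one. By Lemma \ref{lem:scalar}, $\phi(x)=x$ for $x\le\tau$ and $\phi(x)=\psi_x(\xi(x))$ for $x\ge\tau$. Singular values $s_j(\cdot)$ and eigenvalues are listed in nonincreasing order.

\begin{definition}[Collapsed point]\label{def:collapsed}
Let $0\le r\le d$. A point $(W_L,\dots,W_1,H,b)$ is \emph{collapsed of order $r$} if $H=\bar HY$ for some $\bar H$, and there are an SVD $\hat Y_b=U\diag(\kappa_1,\dots,\kappa_K)V^\top$ and matrices $R_l\in\R^{d_l\times r}$ with orthonormal columns such that $R_L=U_r$ and
\begin{equation}\label{eq:form}
W_l=\sqrt{\frac\eta{N\lambda_l}}\,R_l\Xi^{1/2}R_{l-1}^\top\quad(1\le l\le L),\qquad
\bar HD=\sqrt{\frac\eta{N\lambda_H}}\,R_0\Xi^{1/2}V_r^\top .
\end{equation}
Here $U_r,V_r$ consist of the first $r$ columns of $U,V$, and $\Xi=\diag(\xi_1,\dots,\xi_r)$ with $\xi_j=\xi(\kappa_j^2)$. We put $\xi_j=0$ for $j>r$.
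\end{definition}

At such a point each feature equals its class mean, and
\begin{gather*}
U^\top WW^\top U=N\lambda_H\diag(\xi_j^L),\qquad
V^\top D\bar H^\top\bar HDV=\frac\eta{N\lambda_H}\diag(\xi_j),\\
U^\top W\bar HDV=\sqrt\eta\,\diag\big(\xi_j^{(L+1)/2}\big).
\end{gather*}
Row $j$ of $U^\top W$ and column $j$ of $\bar HDV$ have the same direction or both vanish. These are the NC properties of \cite{Liu}, with $\hat Y_b$ in place of $\hat Y_{\vn/N}$.

\section{Theoretical Analysis}\label{sec:theory}
We begin with the stationary points of the linear model, then select its global minimizers, and finally turn to ReLU layers.

\subsection{Second-Order Stationary Points}
A point is \emph{second-order stationary} if the gradient of $f$ vanishes there and the Hessian is positive semidefinite. Every local minimizer has this property. The equation $\sum_kn_k^2/(n_k-c)=N$ has $m$ roots, and they satisfy
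\[
0=c_m<N_m<c_{m-1}<N_{m-1}<\dots<c_1<N_1 .
\]
They are the numbers $\tilde\sigma_s^2$ of \cite[Theorem 4.4]{Liu}; see Lemma \ref{lem:rankone}.

\begin{theo}\label{th:sosp}
For any $L\ge1$, any widths and any $\rho\ge0$, every second-order stationary point of $f$ has the following properties.
\begin{itemize}
\item It is collapsed of some order $r\le d$.
\item $b_k=b_l$ whenever $n_k=n_l$.
\item $\kappa_j^2=n_j$ for $j\notin\{K_1,\dots,K_m\}$. The remaining values $y_s=\kappa_{K_s}^2$ satisfy $y_s=c_s$ if $\rho=0$, and $c_s<y_s<N_s$ if $\rho>0$.
\end{itemize}
\end{theo}
\Proof See Subsection \ref{pf:sosp}. \eproof

The main step is the inequality $\kappa_j^2\le n_j$. It is false for a general bias, and we obtain it from the Hessian by moving the bias while rotating the last layer. It forces the symmetry within groups without any convexity. The strict inequalities show that for $\rho>0$ the bias is never that of \cite{Liu} or \cite{Dang}.

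\subsection{Global Minimizers}
For $y$ in the box $\mathcal B=\prod_{s=1}^m[c_s,N_s]$ define
\[
P_s(y)=(y_s-c_s)\prod_{i\ne s}\frac{y_i-c_s}{c_i-c_s}\ge0,\qquad \alpha_s=\sqrt{P_s(N_1,\dots,N_m)} .
\]
Let $\phi_j=\phi$ for $j\le d$ and $\phi_j(x)=x$ for $j>d$. Define
\begin{align}
F(y)&=\sum_{s=1}^m\Big[\phi_{K_s}(y_s)+\rho\big(\alpha_s-\sqrt{P_s(y)}\big)^2\Big],\label{eq:F}\\
b_k(y)&=\frac{n_k}N\Big(1-\sum_{s=1}^m\frac{\alpha_s\sqrt{P_s(y)}}{n_k-c_s}\Big),\qquad k=1,\dots,K.\label{eq:b}
\end{align}

\begin{theo}\label{th:global}
For any $L\ge1$, any widths and any $\rho\ge0$,
\[
\min f=\frac1{2N}\Big(\sum_{j\notin\{K_1,\dots,K_m\}}\phi_j(n_j)+\min_{\mathcal B}F\Big).
\]
A point is a global minimizer of $f$ if and only if both of the following hold.
\begin{itemize}
\item $b=b(y)$ for a minimizer $y$ of $F$ on $\mathcal B$. In that case $\kappa_{K_s}^2=y_s$, and $\kappa_j^2=n_j$ for the other indices.
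\item The point is collapsed of an order $r$ with
\begin{equation}\label{eq:r}
\min\big(d,\#\{j:\kappa_j^2>\tau\}\big)\le r\le\min\big(d,\#\{j:\kappa_j^2\ge\tau\}\big).
\end{equation}
\end{itemize}
\end{theo}
\Proof See Subsection \ref{pf:global}. \eproof

For $\rho=0$ the function $F$ is strictly increasing in each variable. Hence $y=(c_1,\dots,c_m)$ and $b=\vn/N$, which gives Liu's theorem. The opposite corner of $\mathcal B$ gives $b=0$, the setting of \cite{Dang}. With one majority size and one minority size, $F$ has two variables, whatever $K$, $N$ and $L$ are.

For $m=1$, $n_k=n$, $d=K$ and $\rho>0$, the answer is in closed form. Here $F(y)=\min_t\psi_y(t)+\rho(\sqrt n-\sqrt y)^2$. Put $\gamma=\rho/(1+\rho)$. Minimizing first over $\sqrt y$ and substituting $\zeta=\gamma^{1/L}t$ gives
\[
b=\frac{\one_K}{K(1+\rho)(1+\zeta^L)},\qquad \zeta\in\mathop{\arg\min}_{t\ge0}\psi_{x}(t),\quad x=n\gamma^{(L+1)/L}.
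\]
For $L=1$ this is the bias found in \cite{Zhou}. For $L\ge2$ the bias jumps when $x=\tau$, and there are then two optimal biases. So $y$ need not be unique.

The next statement concerns the rows $w_k$ of $W$ and the columns $\bar h_k$ of $\bar H$ themselves, with no change of basis.

\begin{cor}\label{cor:minority}
Let $k\ne l$ be classes of group $s$. At every global minimizer of $f$, for every $\rho\ge0$:
\begin{itemize}
\item If $N_s<\tau$, then $w_k=w_l$, $\bar h_k=\bar h_l$ and $b_k=b_l$.
\item If $N_s>\tau$ and $d\ge K_s-1$, then $w_k-w_l$ is orthogonal to every $w_i$ with $i\ne k,l$, and
\[
\|w_k-w_l\|^2=2N\lambda_H\,\xi(N_s)^L>0,\qquad
\bar h_k-\bar h_l=\frac{w_k-w_l}{N\lambda_H(1+\xi(N_s)^L)} .
\]
\end{itemize}
\end{cor}
\Proof See Subsection \ref{pf:global}. \eproof

Thus, given enough width, each group above the threshold forms a regular simplex and each group below it is a single point. Neither the threshold nor the edge lengths depend on $\rho$.

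\subsection{The Model with ReLU Layers}
Let $\sr(M)=\|M\|_F^2/\|M\|_2^2$ be the stable rank and $\|\cdot\|_*$ the nuclear norm. For $t>0$ put
\[
\Psi(t)=\min_{X\in\R^{K\times K},\,b}\ \frac1{2N}\|X-\hat Y_b\|_F^2+\frac\rho2\|b\|^2+\frac tq\|X\|_*^q .
\]

\begin{theo}\label{th:relu}
There is an absolute constant $C_0$ with the following property. Let $L\ge2$, $d_{L-1}\ge2K+4$ and $d_l\ge32\ln K+6$ for $l\le L-2$. Put $\Gamma=C_0(\ln K)^{1-\frac1{2L+2}}$. Then, for all class sizes and all regularization parameters:
\begin{itemize}
\item $\Psi(\mu)\le\min f_\sigma\le\Psi(\Gamma\mu)\le\Gamma\,\Psi(\mu)$.
\item Every global minimizer of $f_\sigma$ with $Z\ne0$ satisfies $\prod_{l=1}^{L-1}\sr(W_l)\le\Gamma^{L+1}$.
\end{itemize}
The same holds if $b$ is fixed at $0$ in both $f_\sigma$ and $\Psi$.
\end{theo}
\Proof See Subsection \ref{pf:relu}. \eproof

By \eqref{eq:form}, a collapsed point with $X=W\bar HD$ has weight cost $\frac\mu q\sum_js_j(X)^q$. Up to the factor $\Gamma$, ReLU layers therefore replace $\sum_js_j^q$ by $(\sum_js_j)^q$ in the optimal value. For balanced data we can show that almost all of the logarithmic factor is necessary.

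\begin{cor}\label{cor:balanced}
In the setting of Theorem \ref{th:relu}, let $n_k=n$ for all $k$, $K\ge12$ and $d=K$. Put $\epsilon=\mu(nK^2)^{1/(L+1)}$. With implied constants depending only on $L$,
\begin{gather*}
\min\big\{1,\epsilon(\ln K)^{\frac L{L+1}}\big\}\lesssim\min f_\sigma\lesssim\min\big\{1,\epsilon(\ln K)^{\frac{L+1/2}{L+1}}\big\},\\
\min f\asymp\min\big\{1,\epsilon K^{\frac{L-1}{L+1}}\big\}.
\end{gather*}
If $n>\tau$ and $K$ exceeds an absolute constant, then $\min f_\sigma<\min f$. If in addition $L=2$ and $d_0=d_1$, every global minimizer of $f_\sigma$ has $\|\sigma(W_1H)\|_*>\|W_1H\|_*$. These statements also hold with $b$ fixed at $0$.
\end{cor}
\Proof See Subsection \ref{pf:balanced}. \eproof

The deep collapse solutions built from nonnegative orthogonal frames are linear networks, because $\sigma$ acts on them as the identity. For large $K$ they are therefore suboptimal at every depth $L\ge2$. The last inequality shows that the nuclear-norm hypothesis of \cite[Theorem 4.2]{TB} then fails at every minimizer.

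\section{Conclusion}\label{sec:conclusion}
For linear layers we have described the global minimizers of the $L$-extended unconstrained feature model for all class sizes, widths and bias penalties, and shown that collapse already holds at second-order stationary points. For wide ReLU layers we have found the optimal value up to a factor $O(\log K)$.

Three limitations remain. (1) For $m\ge2$ and $\rho>0$ we do not minimize $F$ in closed form. (2) For ReLU layers we control the value and the stable ranks, but not the exact geometry. (3) The bounds of Corollary \ref{cor:balanced} differ by $(\ln K)^{1/(2L+2)}$, and we do not determine the smallest $K$ at which two-layer collapse fails.

\appendix
\section{Auxiliary Lemmas}
We use Weyl's inequalities, the Courant--Fischer theorem, and Mirsky's inequality $\|A-B\|_F^2\ge\sum_j(s_j(A)-s_j(B))^2$ as standard facts.

\begin{lem}[cf.\ \cite{Dang}]\label{lem:scalar}
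Let $x\ge0$. If $t>0$, $\psi_x'(t)=0$ and $\psi_x''(t)\ge0$, then $t=\xi(x)$. The set of minimizers of $\psi_x$ on $[0,\infty)$ is $\{0\}$ for $x<\tau$, $\{0,\xi(x)\}$ for $x=\tau$, and $\{\xi(x)\}$ with $\xi(x)>0$ for $x>\tau$. The function $\phi$ is strictly increasing.
\end{lem}
\Proof
We have $\psi_x'=L(\eta-x\chi)$, where $\chi(t)=t^{L-1}/(1+t^L)^2$. For $t>0$, $\chi'(t)$ has the sign of $L-1-(L+1)t^L$. Under the hypotheses, $x\chi(t)=\eta$ and $\chi$ is strictly decreasing on $[t,\infty)$, so $t$ is the largest root.

For $t>0$, the difference $\psi_x(0)-\psi_x(t)$ has the sign of $x-L\eta(1+t^L)/t^{L-1}$. The infimum of the subtracted term is $\tau$. For $L\ge2$ it is attained at $t^L=L-1$. For $L=1$ it is not attained, and $\xi(\tau)=0$. This gives the minimizers. Finally, the minimum defining $\phi$ is attained and $\psi_x(t)$ is strictly increasing in $x$.
\eproof

Put $a=\vn/\sqrt N$ and $S=D^2-aa^\top$. Let $\mathcal V_s$ be the space of vectors supported on group $s$ whose entries sum to zero. Let $\mathcal M$ be the space of vectors that are constant on each group. These spaces decompose $\R^K$ orthogonally. The next lemma applies the classical formulas for a rank-one update \cite{Golub}.

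\begin{lem}\label{lem:rankone}
\begin{enumerate}
\item $S$ acts on $\mathcal V_s$ as $N_s$. The vectors $z_s=\alpha_s(D^2-c_sI)^{-1}a$ form an orthonormal basis of $\mathcal M$, with $Sz_s=c_sz_s$ and $\ip a{z_s}=\alpha_s>0$.
\item If $v\in\mathcal M$ and $S+vv^\top$ has eigenvalues $y\in\mathcal B$ on $\mathcal M$, then $\ip v{z_s}^2=P_s(y)$.
\item For $y\in\mathcal B$ put $v(y)=\sum_s\sqrt{P_s(y)}\,z_s$. Then $S+v(y)v(y)^\top$ has eigenvalues $y$ on $\mathcal M$, and $b(y)=(a-v(y))/\sqrt N$.
\end{enumerate}
\end{lem}
\Proof
Since $a\in\mathcal M$, the action on $\mathcal V_s$ is clear. The function $a^\top(D^2-cI)^{-1}a$ equals $1$ at $c=0$ and increases from $-\infty$ to $\infty$ on each interval $(N_{s+1},N_s)$. This gives the roots $c_s$. The vector $(D^2-c_sI)^{-1}a\in\mathcal M$ has inner product $1$ with $a$, so it is an eigenvector of $S$ for $c_s$. Let $z_s$ be its normalization.

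For $v\in\mathcal M$, the characteristic polynomial of $S+vv^\top$ on $\mathcal M$ is
\[
\prod_i(t-c_i)-\sum_s\ip v{z_s}^2\prod_{i\ne s}(t-c_i).
\]
Two monic polynomials of degree $m$ coincide if they agree at $c_1,\dots,c_m$. So this polynomial equals $\prod_i(t-y_i)$ if and only if $\ip v{z_s}^2=P_s(y)$ for all $s$. Taking $v=a$ gives $\ip a{z_s}=\alpha_s$, and hence the formula for $z_s$. Substituting it into $(a-v(y))/\sqrt N$ gives \eqref{eq:b}.
\eproof

\begin{lem}[Dual set spectral-Frobenius sparsification \cite{BDM}]\label{lem:bdm}
Let $v_1,\dots,v_M\in\R^K$ satisfy $\sum_iv_iv_i^\top=I_K$. Let $a_1,\dots,a_M$ be arbitrary vectors and let $K<r\le M$. There are weights $\omega_i\ge0$, at most $r$ of them nonzero, such that
\[
\sum_i\omega_iv_iv_i^\top\succeq\big(1-\sqrt{K/r}\big)^2I_K,\qquad \sum_i\omega_i\|a_i\|^2\le\sum_i\|a_i\|^2 .
\]
\end{lem}

\section{Technical Details in Proof}
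\subsection{Proof of Theorem \ref{th:sosp}}\label{pf:sosp}
\Proof
\emph{Step 1: reduction.} Put $v=a-\sqrt Nb$. Expanding the product gives
\[
A:=\hat Y_b\hat Y_b^\top=S+vv^\top=D^2-aa^\top+vv^\top .
\]
The objective is a strictly convex quadratic in $H$, so stationarity gives
\begin{equation}\label{eq:H}
H=\bar HY,\qquad \bar H=W^\top(WW^\top+N\lambda_HI)^{-1}(I-b\one_K^\top).
\end{equation}
From $W_{l+1}^\top\nabla_{W_{l+1}}f=(\nabla_{W_l}f)W_l^\top=0$ we get $\lambda_{l+1}W_{l+1}^\top W_{l+1}=\lambda_lW_lW_l^\top$. Let $Q=(N\lambda_L/\eta)W_LW_L^\top$ and let $r$ be its rank. Take any spectral decomposition $Q=R_L\Xi R_L^\top$ with $\Xi$ positive diagonal of size $r$. Descending through the layers, we obtain $R_{L-1},\dots,R_0$ with orthonormal columns such that the $W_l$ have the form \eqref{eq:form} with this $\Xi$. In particular $r\le d$ and $WW^\top=N\lambda_HQ^L$.

For any weights of this form, any $b$, and $H$ given by \eqref{eq:H}, substitution yields
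\begin{equation}\label{eq:E}
2Nf=E(Q,v):=\tr\big[G(S+vv^\top)\big]+L\eta\tr Q+\rho\|a-v\|^2,\quad G=(I+Q^L)^{-1}.
\end{equation}
Replace $R_L$ by $e^\Omega R_L$ with $\Omega$ skew-symmetric, vary $\Xi$ and $v$, and keep \eqref{eq:H}. This is a smooth family through our point. Hence $E$ has zero gradient and positive semidefinite Hessian in $(\Omega,\Xi,v)$.

\emph{Step 2: first variations.} The derivative in $\Omega$ is $\tr(\Omega(GA-AG))$. Since $GA-AG$ is skew-symmetric, it vanishes. So $Q$ and $A$ have a common orthonormal eigenbasis $u_1,\dots,u_K$, which we use for the decomposition in Step 1. Write
\[
Au_i=x_iu_i,\qquad Qu_i=\xi_iu_i,\qquad g_i=(1+\xi_i^L)^{-1}>0,\qquad v_i=\ip v{u_i}.
\]
Then $E=\sum_i\psi_{x_i}(\xi_i)+\rho\|a-v\|^2$, and Lemma \ref{lem:scalar} gives $\xi_i=\xi(x_i)$ whenever $\xi_i>0$. The derivative in $v$ gives
\begin{equation}\label{eq:v}
(\rho I+G)v=\rho a .
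\end{equation}

\emph{Step 3: a second variation.} Fix $j$ and put $\delta_i=g_j-g_i$. For real $\beta$ and $\omega_i$, let $\Omega=\sum_{i\ne j}\omega_i(u_ju_i^\top-u_iu_j^\top)$ and consider $E(e^{t\Omega}Qe^{-t\Omega},v+t\beta u_j)$. Its coefficient of $t^2$ is
\[
(\rho+g_j)\beta^2+2\beta\,u_j^\top[\Omega,G]v+\tfrac12\tr\big(A[\Omega,[\Omega,G]]\big).
\]
In the basis $(u_i)$, the only nonzero entries of $[\Omega,G]$ are $-\omega_i\delta_i$ in positions $(j,i)$ and $(i,j)$. The diagonal of $[\Omega,[\Omega,G]]$ is $2\omega_i^2\delta_i$ at $i\ne j$ and $-2\sum_i\omega_i^2\delta_i$ at $j$. Therefore
\begin{equation}\label{eq:second}
(\rho+g_j)\beta^2-2\beta\sum_{i\ne j}\omega_i\delta_iv_i+\sum_{i\ne j}\omega_i^2\delta_i(x_i-x_j)\ge0 .
\end{equation}
Let $\mathcal I=\{i:x_i>x_j\}$. We draw three conclusions.
\begin{itemize}
\item[(a)] $0\le\delta_i\le g_j$ for $i\in\mathcal I$. For the lower bound, take $\beta=0$ and a single nonzero $\omega_i$.
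\item[(b)] $\delta_iv_i=0$ if $x_i=x_j$, since \eqref{eq:second} is then affine in $\omega_i$.
\item[(c)] $\sum_{i\in\mathcal I}\delta_iv_i^2/(x_i-x_j)\le\rho+g_j$. Take $\beta=1$, $\omega_i=v_i/(x_i-x_j)$ on $\mathcal I$, and $\omega_i=0$ elsewhere.
\end{itemize}
By (a), applied to every $j$, we can order the basis so that both $x_i$ and $\xi_i$ are nonincreasing. Then $x_i=\kappa_i^2$, and $U=[u_1\cdots u_K]$ is the left factor of an SVD of $\hat Y_b$. For $i\le r$ we have $\kappa_i\xi_i^{L/2}/(1+\xi_i^L)=\sqrt{\eta\xi_i}$. This turns \eqref{eq:H} into the formula for $\bar HD$ in \eqref{eq:form}. So the point is collapsed of order $r$.

\emph{Step 4: $x_j\le n_j$.} Let $p=\sum_{i\le j}p_iu_i$. By \eqref{eq:v} and (b),
\[
(\rho+g_j)\ip vp=\rho\ip ap+\sum_{i\in\mathcal I}\delta_iv_ip_i .
\]
Put $T=\ip ap^2+\sum_{i\in\mathcal I}(x_i-x_j)p_i^2=\ip ap^2+p^\top(A-x_jI)p$. By Cauchy--Schwarz, (a) and (c),
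\[
(\rho+g_j)^2\ip vp^2\le\Big(\rho^2+\sum_{i\in\mathcal I}\frac{\delta_i^2v_i^2}{x_i-x_j}\Big)T\le\big(\rho^2+g_j(\rho+g_j)\big)T .
\]
Since $D^2=A+aa^\top-vv^\top$, it follows that
\begin{equation}\label{eq:key}
p^\top(D^2-x_jI)p=T-\ip vp^2\ge\frac{\rho g_j}{(\rho+g_j)^2}\ip ap^2\ge0 .
\end{equation}
This holds on a space of dimension $j$, so $n_j\ge x_j$ by Courant--Fischer.

\emph{Step 5: symmetry.} By Lemma \ref{lem:rankone}, the $j$-th eigenvalue of $S$ is $c_s$ if $j=K_s$, and $n_j$ otherwise. Since $A\succeq S$, Step 4 gives $x_j=n_j$ for $j\notin\{K_1,\dots,K_m\}$ and $y_s=x_{K_s}\in[c_s,N_s]$.

Suppose that $v$ has a nonzero projection $v'$ on some $\mathcal V_s$. Consider the span of $v'$ and the $K_{s-1}$ eigenvectors of $S$ with eigenvalue above $N_s$. On this span the form $p^\top(S-N_sI)p+\ip vp^2$ is positive definite: its first term is nonnegative and vanishes only on multiples of $v'$, and $\ip v{v'}\ne0$. Thus $x_{K_{s-1}+1}>N_s=n_{K_{s-1}+1}$, contradicting Step 4.

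Hence $v\in\mathcal M$, and so $b\in\mathcal M$. Consequently $A$ acts on $\mathcal V_s$ as $N_s$, and its eigenvalues on $\mathcal M$ are $y_1,\dots,y_m$.

\emph{Step 6: the endpoints.} If $\rho=0$, then \eqref{eq:v} gives $v=0$, so $y_s=c_s$. Now let $\rho>0$.

Suppose $y_s=c_s$. Lemma \ref{lem:rankone} gives $\ip v{z_s}=0$, so $Az_s=c_sz_s$. This eigenvalue of $A$ is simple, because the intervals $[c_i,N_i]$ are disjoint and $c_s<N_s$. Hence $z_s$ is an eigenvector of $G$. Then \eqref{eq:v} gives $\rho\alpha_s=0$, which is false.

Suppose $y_s=N_s$, and take $j=K_s$. Some nonzero $p\in\operatorname{span}(u_1,\dots,u_j)$ vanishes on groups $1,\dots,s-1$ and is constant on group $s$, since these are $j-1$ linear conditions. If $p$ is nonzero on a later group, the left side of \eqref{eq:key} is negative. Otherwise the left side is zero and $\ip ap\ne0$. Both cases contradict \eqref{eq:key}.
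\eproof

\subsection{Proofs of Theorem \ref{th:global} and Corollary \ref{cor:minority}}\label{pf:global}
\Proof
The weight cost bounds $H$ and the $W_l$ on sublevel sets, and the squared error then bounds $b$. So $f$ has a global minimizer, and so does $f_\sigma$. Put $E_0=\sum_{j\notin\{K_1,\dots,K_m\}}\phi_j(n_j)$. Every collapsed point satisfies \eqref{eq:H}, so by \eqref{eq:E} its value is given by
\begin{equation}\label{eq:value}
2Nf=\sum_{j=1}^K\psi_{\kappa_j^2}(\xi_j)+\rho\|a-v\|^2 .
\end{equation}

Take $y\in\mathcal B$ and $b=b(y)$. By Lemma \ref{lem:rankone}, the $\kappa_j^2$ are as stated in the theorem, and $\|a-v\|^2=\sum_s(\alpha_s-\sqrt{P_s(y)})^2$. By Lemma \ref{lem:scalar}, collapsed points with this bias exist for each $r$ in \eqref{eq:r}, and they all have $2Nf=E_0+F(y)$.

Conversely, take a global minimizer. By Theorem \ref{th:sosp} it is collapsed, with $v\in\mathcal M$ and $y\in\mathcal B$. By Lemma \ref{lem:rankone}, $\ip v{z_s}=\pm\sqrt{P_s(y)}$. Since $\xi_j=0$ for $j>d$ and $\alpha_s>0$, \eqref{eq:value} gives $2Nf\ge E_0+F(y)$. By the previous paragraph, equality holds and $y$ minimizes $F$.

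Equality forces $\xi_j$ to minimize $\psi_{\kappa_j^2}$ for each $j\le d$, which gives \eqref{eq:r}. For $\rho>0$ it also forces $\ip v{z_s}\ge0$, so $v=v(y)$. For $\rho=0$ we have $v=0=v(y)$. This proves the theorem.

For the corollary, note that $c_i\le y_i<N_i$ for every $i$. Hence $\mathcal V_s$ is the whole eigenspace of $A$ for $N_s$, and it is spanned by the $u_j$ with $K_{s-1}<j<K_s$. By \eqref{eq:r}, $Q$ acts on it as $0$ in the first case and as $\xi(N_s)$ in the second. Now apply $WW^\top=N\lambda_HQ^L$ and \eqref{eq:H} to the vector $e_k-e_l\in\mathcal V_s$.
\eproof

\subsection{Proof of Theorem \ref{th:relu}}\label{pf:relu}
From here on $c,C$ denote positive absolute constants, and $c_L,C_L$ depend only on $L$. For a ReLU network put $\Pi=\|H\|_F\prod_l\|W_l\|_F$. By the AM--GM inequality its weight cost is at least $\frac\mu q\Pi^q$. By positive homogeneity, the factors can be rescaled to give equality without changing the output.

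The first lemma shows that one ReLU layer lifts $O(\log K)$ dimensions to a well-conditioned matrix of rank $K$. The use of Hadamard powers to bound a kernel from below is standard; see \cite{OS}.

\begin{lem}\label{lem:lift}
Let $\nu=\lceil16\ln K\rceil$. There are $\Theta\in\R^{\nu\times K}$ with unit columns and $R\in\R^{2K\times\nu}$ with $\|R\|_F^2\le2\nu$ such that $\Phi=\sigma(R\Theta)$ satisfies $\Phi^\top\Phi\succeq c(\ln K)^{-3/2}I_K$.
\end{lem}
\Proof
Draw the columns $\theta_k$ uniformly from $\{\pm\nu^{-1/2}\}^\nu$. By Hoeffding's inequality, some pair has $|\ip{\theta_k}{\theta_l}|>\frac12$ with probability at most $K(K-1)e^{-\nu/8}<1$. Fix a choice with no such pair.

For a standard Gaussian $g\in\R^\nu$ put $\Sigma=\mathbb E\,\sigma(\Theta^\top g)\sigma(\Theta^\top g)^\top$. By \cite{CS}, $\Sigma_{kl}=h(\ip{\theta_k}{\theta_l})$, where
\[
h(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}
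=\frac1{2\pi}+\frac t4+\frac1{2\pi}\sum_{i\ge0}\frac{\binom{2i}i4^{-i}\,t^{2i+2}}{(2i+1)(2i+2)} .
\]
The series follows from $h''(t)=(1-t^2)^{-1/2}/(2\pi)$ and converges on $[-1,1]$. Its coefficients are nonnegative, and that of $t^j$ is at least $cj^{-5/2}$ for even $j\ge2$. All Hadamard powers of $\Theta^\top\Theta$ are positive semidefinite. Those of order $j\ge\log_2(2K)$ are $\succeq\frac12I$ by Gershgorin's theorem. Summing over such even $j$ gives $\Sigma\succeq c(\ln K)^{-3/2}I$.

By the law of large numbers there are $M\ge2K$ and $g_1,\dots,g_M$ such that $a_i=g_i/\sqrt M$ satisfy
\[
\sum_i\|a_i\|^2\le2\nu,\qquad \Sigma':=\sum_i\sigma(\Theta^\top a_i)\sigma(\Theta^\top a_i)^\top\succeq\tfrac12\Sigma .
\]
Apply Lemma \ref{lem:bdm} with $v_i=\Sigma'^{-1/2}\sigma(\Theta^\top a_i)$ and $r=2K$. Take as rows of $R$ the vectors $\sqrt{\omega_i}\,a_i^\top$ with $\omega_i\ne0$, padded with zero rows.
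\eproof

Put $J=D^{-1}Y$. Then $JJ^\top=I_K$ and $Y-b\one_N^\top=\hat Y_bJ$. Each column of $J$ has a single nonzero entry, which is positive, so $\sigma(MJ)=\sigma(M)J$ for all $M$.

\begin{lem}\label{lem:build}
Assume the widths of Theorem \ref{th:relu}. For every $X\in\R^{K\times K}$ and every $b$, there is a ReLU network with output $Z=X'J$ and weight cost at most $\frac{\Gamma\mu}q\|X\|_*^q$, where $\|X'-\hat Y_b\|_F\le\|X-\hat Y_b\|_F$.
\end{lem}
\Proof
Let $T=\|X\|_*$ and $\kappa_j=s_j(\hat Y_b)$. Since $\hat Y_b-D$ has rank at most one, $\kappa_j\ge\sqrt{n_{j+1}}$ for $j<K$. We first find $X'=B+\Delta$ with the required error, where $B$ has rank at most two, $\|B\|_2\le4T$, and $\Delta$ is nonnegative diagonal with $\tr\Delta\le T$.

If $T\le\kappa_1/2$, take $\Delta=0$ and $B=2Tuv^\top$, where $u,v$ are top singular vectors of $\hat Y_b$. Then
\[
\|X'-\hat Y_b\|_F^2=\|\hat Y_b\|_F^2-4T\kappa_1+4T^2\le\|\hat Y_b\|_F^2-2T\kappa_1\le\|X-\hat Y_b\|_F^2 .
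\]
If $T>\kappa_1/2$, take $B=\hat Y_b-\diag(0,\sqrt{n_2},\dots,\sqrt{n_K})$. It has rank at most two and norm at most $\kappa_1+\sqrt{n_2}\le4T$. Take $\Delta=\diag(0,t_1,\dots,t_{K-1})$ with $t_j=\min(s_j(X),\sqrt{n_{j+1}})$. By Mirsky's inequality,
\[
\|X'-\hat Y_b\|_F^2=\sum_{j<K}\big(\sqrt{n_{j+1}}-s_j(X)\big)_+^2\le\sum_j\big(\kappa_j-s_j(X)\big)^2\le\|X-\hat Y_b\|_F^2 .
\]

We now realize $B$ and $\Delta$ by networks with $K$ input columns. Split the right singular vectors of $B$ into positive and negative parts. This writes $B$ as a sum of at most four matrices $uw^\top$ with $w\ge0$ and $\|u\|\|w\|\le4T$. Each is the output of a network of width one, with input $w^\top$, hidden weights $1$ and last layer $u$. Each such network has $\Pi\le4T$.

For $\Delta$, use Lemma \ref{lem:lift} and take
\begin{gather*}
H=\begin{bmatrix}\sigma(\Theta)\\ \sigma(-\Theta)\end{bmatrix}\Delta^{1/2},\qquad W_1=\dots=W_{L-2}=I_{2\nu},\\
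W_{L-1}=[R,\,-R],\qquad W_L=\Delta^{1/2}\Phi^\dagger .
\end{gather*}
The output is $\Delta^{1/2}\Phi^\dagger\Phi\Delta^{1/2}=\Delta$, and $\Pi^2\le C(4\nu)^{L-1}(\ln K)^{3/2}T^2$. Hence $\Pi^q\le C(\ln K)^{(L+1/2)/(L+1)}T^q$.

Rescale each of these networks so that its weight cost is $\frac\mu q\Pi^q$. Then run them in parallel: stack the inputs, use block-diagonal hidden weights, and concatenate the last layers. Outputs and weight costs add, and the widths needed are $2\nu+4$ and $2K+4$. Finally replace $H$ by $HJ$, which has the same norm.
\eproof

\noindent{\bf Proof of Theorem \ref{th:relu}.}
For any ReLU network put $X=ZJ^\top$. Then $\|Z-\hat Y_bJ\|_F\ge\|X-\hat Y_b\|_F$. Since $\sigma$ does not increase Frobenius norms,
\begin{equation}\label{eq:nuc}
\|X\|_*\le\|Z\|_*\le\|W_L\|_F\,\|H\|_F\prod_{l<L}\|W_l\|_2\le\Pi .
\end{equation}
Hence $f_\sigma\ge\Psi(\mu)$. Applying Lemma \ref{lem:build} to a minimizer for $\Psi(\Gamma\mu)$ gives $\min f_\sigma\le\Psi(\Gamma\mu)$. We may assume $\Gamma\ge1$, and then $\Psi(\Gamma\mu)\le\Gamma\Psi(\mu)$.

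At a global minimizer with $Z\ne0$, apply Lemma \ref{lem:build} to its own $X$ and $b$. The new network has no larger error, so its weight cost cannot be smaller. Thus $\Pi^q\le\Gamma\|X\|_*^q$. By \eqref{eq:nuc}, $\|X\|_*\le\Pi\prod_{l<L}\sr(W_l)^{-1/2}$, and the stable rank bound follows. No step changed $b$, so the proof also applies with $b=0$.
\eproof

\subsection{Proof of Corollary \ref{cor:balanced}}\label{pf:balanced}
The lower bound combines a layer-by-layer covering, in the spirit of \cite{BFT}, with a polynomial approximation of the last ReLU.

\begin{lem}\label{lem:decay}
For $L\ge2$ and $2\le j\le K/3$, the output of a ReLU network of any widths satisfies $s_{3j}(Z)\le C_L\Pi\,j^{-1}(\ln j)^{-L/2}$.
\end{lem}
\Proof
We may assume that every factor has Frobenius norm one. Fix an integer $k\ge2$.

If $\|M\|_F\le1$, the image of the unit ball under $M$ is covered by $6^k$ balls of radius $\sqrt{2/k}$. Indeed, the component outside the top $k$ left singular directions has norm at most $k^{-1/2}$. The component inside lies in the ellipsoid with semi-axes $s_i(M)+k^{-1/2}$, which contains the ball of radius $k^{-1/2}$. Comparing volumes, this ellipsoid has a $k^{-1/2}$-net of size at most $3^k\prod_{i\le k}(1+\sqrt k\,s_i(M))\le6^k$.

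Discard the zero columns $h_i$ of $H$. Let $x_i$ be the input to $W_{L-1}$ produced by $h_i/\|h_i\|$, so $\|x_i\|\le1$. Since $\sigma$ is $1$-Lipschitz, induction shows that the $x_i$ can be distributed among $6^{k(L-2)}$ balls of radius $\delta=(2/k)^{(L-2)/2}\le1$. In a ball with center $o$, write $x_i=o+\delta p_i$, where $\|p_i\|\le1$ and $\|o\|\le2$. Write row $t$ of $W_{L-1}$ as $r_tu_t^\top$, with $r_t\ge0$ and $\|u_t\|=1$. The input $H'$ to $W_L$ then has entries
\[
H'_{ti}=r_t\|h_i\|\,\sigma\big(\ip{u_t}o+\delta\ip{u_t}{p_i}\big).
\]

On $[-1,1]$ the function $z\mapsto\sigma(\ip{u_t}o+\delta z)$ is $\delta$-Lipschitz and bounded by $3$. By Jackson's theorem it is uniformly within $C\delta/k$ of a polynomial of degree $k$. This polynomial is bounded by an absolute constant, so its Chebyshev expansion shows that its monomial coefficients are at most $C^k$ in absolute value.

Hence $H'=B+B'$, where $\|B'\|_F\le C\delta/k$ and $B$ is a sum of at most $(k+1)6^{k(L-2)}$ matrices. Each of these is supported on the columns of one ball and has entries
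\[
\big\langle\beta_tr_tu_t^{\otimes e},\ \|h_i\|p_i^{\otimes e}\big\rangle,\qquad |\beta_t|\le C^k,
\]
for one degree $e\le k$. It is a product of two matrices with Frobenius norms at most $C^k$ and $1$. Therefore $\|B\|_*\le C_L^k$.

For $j$ large in terms of $L$, choose $k\asymp_L\ln j$ with $C_L^k\le j^{1/4}$. Then
\[
s_{2j}(H')\le s_j(B)+s_j(B')\le j^{-3/4}+C_Lj^{-1/2}(\ln j)^{-L/2}.
\]
The claim follows from $s_{3j}(Z)\le s_j(W_L)s_{2j}(H')$ and $s_j(W_L)\le j^{-1/2}$. For the remaining $j$ it follows from $\|Z\|_2\le1$.
\eproof

\noindent{\bf Proof of Corollary \ref{cor:balanced}.}
For the upper bound on $\min f_\sigma$, take $b=0$ and $X\in\{0,D\}$ in $\Psi(\Gamma\mu)$.

For the lower bound, put $j=\lfloor K/6\rfloor$. The first $K-1$ singular values of $Y-b\one_N^\top$ are at least $\sqrt n$. If $s_{3j}(Z)\le\sqrt n/2$, Mirsky's inequality gives $f_\sigma\ge(K-3j)n/(8N)\ge1/16$. Otherwise Lemma \ref{lem:decay} gives $\Pi\ge c_L\sqrt n\,K(\ln K)^{L/2}$, so the weight cost is at least $c_L\epsilon(\ln K)^{L/(L+1)}$.

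By Theorem \ref{th:global}, $(K-1)\phi(n)\le2N\min f\le K\phi(n)$. With $b$ fixed at $0$ we have $A=nI$ in \eqref{eq:E}, so $2N\min f=K\phi(n)$. Balancing the two terms of $\psi_n$ gives $\phi(n)/n\asymp\min\{1,(\eta/n)^{L/(L+1)}\}$, and $(\eta/n)^{L/(L+1)}=\epsilon K^{(L-1)/(L+1)}$.

Let $n>\tau$. At a minimizer of $f$, with or without bias, $X=W\bar HD$ has $K-1$ singular values equal to some $t>0$, and the last is at most $t$. Its weight cost is at least $\frac\mu q(K-1)t^q$. Lemma \ref{lem:build} gives a ReLU network with the same bias, no larger error, and weight cost at most $\frac\mu q\Gamma K^qt^q$. Since $q\le2/3$, this is strictly smaller once $K$ exceeds an absolute constant.

Finally let $L=2$ and $d_0=d_1$. Suppose that $\|\sigma(W_1H)\|_*\le\|W_1H\|_*$ at a minimizer of $f_\sigma$. An SVD gives $\sigma(W_1H)=W_1'H'$ with $\|W_1'\|_F\|H'\|_F=\|\sigma(W_1H)\|_*\le\|W_1\|_F\|H\|_F$. After rescaling, this is a linear network with the same output and no larger weight cost. So $\min f\le\min f_\sigma$, a contradiction.
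\eproof

\end{document}
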